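# Convex Hedging without Continuity or Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who cannot afford to superhedge a claim $H$ may instead minimize a convex risk measure of the shortfall. The optimal strategy superhedges $\varphi H$ for a randomized test $\varphi$. We characterize the optimal tests for every convex risk measure with the Fatou property in a general semimartingale market, under a finiteness condition that all bounded claims satisfy. They have a $0$-$1$-structure determined by two integrable densities, and a single singular functional enters the remaining optimality conditions. We find the exact condition under which this functional can be dropped for all claims dominated by multiples of a given one. For continuous prices, we also characterize the markets in which the pricing density can always be taken from a martingale measure. These results correct and extend the main theorem of Rudloff (2007).

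## 1 Introduction

When the market is incomplete, the seller of a claim $H$ can remove all risk only by superhedging, and the capital this requires is often prohibitive. With less capital a shortfall remains, and one looks for the strategy that makes its risk smallest. Föllmer and Leukert (1999, 2000) treated the shortfall probability and the expected loss, Nakano (2004) coherent risk measures, and Rudloff (2007) convex risk measures. In each case one superhedges a reduced claim $\varphi H$, where $\varphi$ solves a problem of Neyman–Pearson type.

The main theorem of Rudloff (2007, Theorem 4.9) assumes that the risk measure is finite and continuous at some point of $L^1$. It describes $\varphi$ as a likelihood ratio test between a worst-case measure and a mixture of equivalent martingale measures. The assumption excludes, for instance, the entropic risk measure. The conclusion also needs a correction: we show that every incomplete market has bounded claims for which no such mixture exists.

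Other versions of the theorem rest on some form of compactness. Cvitanić and Karatzas (2001) enlarge the null hypothesis and require the alternative densities to be closed under almost sure convergence. Sun and Ji (2019) impose such closedness on level sets of the penalty functions of convex expectations. Rudloff and Karatzas (2010) assume both families weakly compact. Their Remark 5.1 explains that otherwise the dual solution may be only finitely additive, so that their method does not give the $0$-$1$-structure. Ji and Sun (2016) obtain a necessary condition for sublinear expectations from the Yosida–Hewitt decomposition. They assume, among other things, that each vanishing sequence of events is negligible for one of the two expectations. Closest to this paper are Gushchin (2015) and Gushchin and Leshchenko (2020), who give weak sufficient conditions for attainment in enlarged dual problems.

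We prove the following.

- Necessary and sufficient optimality conditions, including the $0$-$1$-structure, hold without continuity or compactness. One singular functional, common to the risk measure and the market, accounts for the missing compactness.
- This functional can be dropped for all claims dominated by multiples of $G$ **if and only if** rare events can be split into a part on which $G$ is cheap to superhedge and a part on which $G$ carries little risk.
- When that condition fails, the functional can still be removed by an arbitrarily small relative change of the claim. For law-invariant risk measures and bounded claims it can always be replaced by a minimization over one real number.
- For continuous prices, absolutely continuous martingale measures always suffice in place of the enlarged dual variables **if and only if** the minimal martingale measure exists under every equivalent probability. They need not suffice in a Black–Scholes model with one additional source of noise, even for a constant claim under Rudloff's assumptions.

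Section 2 sets up the model, and Section 3 reduces the problem to a static one. Section 4 solves the dual problem, then studies its singular term and its pricing density. The main theorem, Theorem 4.19, is assembled in Section 4.5.

## 2 Formulation of the Hedging Problem

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Relations between random variables hold almost surely. Discounted prices form an $\mathbb R^d$-valued semimartingale $S$, and the set $\mathcal P_\sigma$ of equivalent sigma-martingale measures is assumed nonempty. A value process $V=V_0+\int\xi\,dS$ is *admissible* if $V\ge0$. A *claim* is any element of $L^0_+$. Put
$$\pi(X)=\sup_{P^*\in\mathcal P_\sigma}E^{P^*}[X],\qquad X\in L^0_+.$$
We use the superhedging theorem (Delbaen and Schachermayer, 2006, Chapter 14): admissible value processes are supermartingales under every $P^*\in\mathcal P_\sigma$, and $\pi(X)\le x$ if and only if $X\le V_T$ for an admissible $V$ with $V_0=x$. Let
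$$\mathcal D=\{Y\in L^1_+: E[YX]\le\pi(X)\text{ for all }X\in L^0_+\},\qquad \mathcal M=\{Y\in\mathcal D:E[Y]=1\}.$$
The set $\mathcal M$ is the $L^1$-closure of the densities of $\mathcal P_\sigma$. For continuous $S$ it consists of the densities of the absolutely continuous local martingale measures.

Throughout, $\rho:L^\infty\to\mathbb R$ is a convex risk measure with $\rho(0)=0$ and the Fatou property. Equivalently, $\rho(-L)=\sup_{Q\ll P}\{E^Q[L]-\alpha(Q)\}$ for a penalty $\alpha$ with infimum zero (Föllmer and Schied, 2004). The risk of a loss $L\in L^0_+$ is
$$\ell(L)=\sup_n\rho(-(L\wedge n))\in[0,\infty].$$
Both $\ell$ and $\pi$ are convex and increasing, vanish at $0$, and increase by $c$ when a constant $c\geq 0$ is added. By Fatou's lemma, both are lower semicontinuous under almost sure convergence. Every normalized lower semicontinuous convex risk measure on $L^1$ is covered, with $\ell(L)=\rho(-L)$ for $L\in L^1_+$.

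Given a claim $H$ and a budget $x>0$, the problem is to
$$\text{minimize }\ \ell\big((H-V_T)^+\big)\ \text{ over admissible }V\text{ with }V_0\le x.\tag{1}$$

## 3 Reduction of the Dynamic Problem

Let $R_0$ be the set of measurable $\varphi:\Omega\to[0,1]$ with $\pi(\varphi H)\le x$. The static problem is
$$p(H,x)=\inf_{\varphi\in R_0}\ell\big((1-\varphi)H\big).\tag{2}$$
The reduction of (1) to (2) is due to Föllmer and Leukert. We record it together with the properties of $p$ that we need.

**Proposition 3.1.** *We have*
$$p(H,x)=\inf\{\ell(L):X,L\in L^0_+,\ X+L\ge H,\ \pi(X)\le x\}.\tag{3}$$
*The function $p$ is jointly convex, increasing in $H$, decreasing in $x$, and lower semicontinuous in $H$ under almost sure convergence. The infimum in (2) is attained. If $\varphi$ attains it, then superhedging $\varphi H$ from the capital $x$ solves (1).*

*Proof.* If $(X,L)$ competes in (3), the test with $\varphi H=X\wedge H$ belongs to $R_0$ and satisfies $(1-\varphi)H\le L$. This proves (3), and convexity and monotonicity follow.

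Let $H_n\to H$, and let $0\le X_n\le H_n$ satisfy $\pi(X_n)\le x$ and $\ell(H_n-X_n)\to r$. Suitable forward convex combinations of the $X_n$ converge almost surely to some $X$ (Delbaen and Schachermayer, 2006, Lemma 9.8.1). Then $0\le X\le H$, $\pi(X)\le x$ and $\ell(H-X)\le r$. This gives lower semicontinuity and, with $H_n=H$, attainment.

Finally, each $V$ in (1) gives the pair $(V_T,(H-V_T)^+)$ in (3), while a superhedge of $\varphi H$ has shortfall at most $(1-\varphi)H$. ∎

## 4 The Static Problem

### 4.1 The Primal Problem and an Outline of its Solution

Continuity of the risk measure is replaced by the following finiteness condition. It is imposed only where we say so.

**Assumption 4.1.** $p(cH,x)<\infty$ for some $c>1$.

**Remark 4.2.** The assumption holds for every bounded claim. It also holds if $\pi(H)<\infty$ and $p(H,x')<\infty$ for some $x'<x$, because the spare capital superhedges a small multiple of $H$. Thus, for a claim with finite superhedging price, it excludes at most one of the budgets at which the minimal risk is finite.

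Rudloff's assumption is much stronger. If the domain of a risk measure on $L^1$ contains a ball, it is all of $L^1$, since it is stable under addition of the dense subspace $L^\infty$. A lower semicontinuous convex risk measure is then continuous everywhere.

**Definition 4.3.** A claim $G$ is *splittable* if, whenever $P(A_n)\to0$, there are events $B_n\subseteq A_n$ with
$$\pi(G1_{B_n})\to0\qquad\text{and}\qquad \ell(kG1_{A_n\setminus B_n})\to0\quad\text{for every }k>0.$$

Under Rudloff's assumption every integrable claim is splittable, with $B_n=\emptyset$. We proceed in four steps.

1. Solve a dual problem with two densities and one singular term (Theorem 4.6).
2. Decide when the singular term can be dropped (Theorem 4.8), and study the remaining cases (Theorems 4.11 and 4.12).
3. Decide when the pricing density comes from a martingale measure (Proposition 4.13 and Theorem 4.16).
4. Deduce the structure of the optimal tests (Theorem 4.19).

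### 4.2 The Dual Problem

Let $\mathcal X=(1+H)L^\infty$, normed by $\|f/(1+H)\|_\infty$. A positive linear functional $s$ on $\mathcal X$, or on $L^\infty$, is *singular* if there are decreasing events $A_n$ with $P(A_n)\to0$ and $s(f)=s(f1_{A_n})$ for all $f$ and $n$. We say that the $A_n$ *carry* $s$. By Yosida and Hewitt (1952), every positive functional has the form $f\mapsto E[Df]+s(f)$ with $D\in L^1_+$ and $s$ singular. Finitely additive dual variables go back to Baumann (1968) in testing and were used by Cvitanić, Schachermayer and Wang (2001) in utility maximization.

**Definition 4.4.** A *dual element* $(Z,Y,s,y,a)$ consists of $Z,Y\in L^1_+$, a singular functional $s$ on $\mathcal X$, and numbers $y,a\ge0$ such that
$$E[YX]+s(X)\le y\,\pi(X)\quad\text{for all }X\in\mathcal X_+\text{ with }\pi(X)<\infty,\tag{4}$$
$$E[ZL]+s(L)\le \ell(L)+a\quad\text{for all }L\in\mathcal X_+\text{ with }\ell(L)<\infty.\tag{5}$$
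Its value is
$$J=E[H(Z\wedge Y)]+s(H)-xy-a.$$
It is a *dual solution* if $J=p(H,x)<\infty$. It is *maximal* if neither $Z$ nor $Y$ can be enlarged, with $s,y,a$ fixed, without violating (4) or (5).

The same $s$ occurs in (4) and (5). It therefore cancels when the two sides are compared, and no Hahn decomposition of a finitely additive measure is needed.

**Lemma 4.5.** *If $p(H,x)<\infty$, every dual element satisfies $J\le p(H,x)$. Given a dual solution, a test $\varphi\in R_0$ is optimal if and only if*
$$\varphi=1\ \text{ on }\{HZ>HY\},\qquad \varphi=0\ \text{ on }\{HZ<HY\},\tag{6}$$
$$E[Y\varphi H]+s(\varphi H)=xy,\tag{7}$$
$$\ell((1-\varphi)H)=E[Z(1-\varphi)H]+s((1-\varphi)H)-a.\tag{8}$$

*Proof.* Put $X=\varphi H$ and $L=(1-\varphi)H$. If $\ell(L)<\infty$, then
$$\begin{aligned}\ell(L)-J={}&E\big[(Z-Y)^+L+(Y-Z)^+X\big]+\big(xy-E[YX]-s(X)\big)\\&+\big(\ell(L)+a-E[ZL]-s(L)\big).\end{aligned}$$
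The three terms are finite and nonnegative. They vanish exactly under (6), (7) and (8), respectively. For a dual solution, (6) gives $E[ZL]\le E[H(Z\wedge Y)]<\infty$, so (6) and (8) cannot both hold when $\ell(L)=\infty$. ∎

**Theorem 4.6.** *Under Assumption 4.1 a dual solution exists. Any dual solution can be made maximal by enlarging $Z$ and $Y$.*

*Proof.* The function $F(f,u)=p(f^+,u)$ is convex and nonnegative on $\mathcal X\times(0,\infty)$. Choose $\varepsilon>0$ with $t=(1+\varepsilon)/c<1$. If $f\le H+\varepsilon(1+H)$ and $u\ge tx$, then (3) gives
$$F(f,u)\le t\,p(cH,x)+\varepsilon.$$
So $F$ is bounded near $(H,x)$ and has a subgradient $(d,-y)$ there. By monotonicity, $d\ge0$ and $y\ge0$.

For $X,L\in\mathcal X_+$ and $u>\pi(X)$,
$$\ell(L)\ge F(X+L,u)\ge p(H,x)+d(X+L-H)-y(u-x).$$
With $a=d(H)-xy-p(H,x)$, this yields
$$d(X)+d(L)\le y\pi(X)+\ell(L)+a$$
whenever $\pi(X)<\infty$. Taking $X=0$ gives $d(L)\le\ell(L)+a$, and in particular $a\ge0$. Taking $L=0$ and scaling $X$ gives $d(X)\le y\pi(X)$. Write $d=E[D\,\cdot\,]+s$. Then $(D,D,s,y,a)$ is a dual solution.

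Now take any dual solution. The set of $Z$ satisfying (5) is closed under increasing limits, and large constants $L$ show that $E[Z]\le1$ on this set. Starting from $Z_1=Z$, choose $Z_{n+1}\ge Z_n$ in the set with expectation within $1/n$ of the supremum over all such choices. The limit is maximal. The same argument applies to $Y$. These enlargements do not decrease $J$, so they preserve it by Lemma 4.5. ∎

The enlargement gives (6) its content, since (6) says nothing when $Z=Y$. The next lemma shows that maximality leaves no mass unused.

**Lemma 4.7.** *For a maximal dual element there is a singular functional $q$ on $L^\infty$ such that $q\ge s$ on $L^\infty_+$, $E[Z]+q(1)=1$, and*
$$E[ZL]+q(L)\le\ell(L)+a,\qquad L\in L^\infty_+.\tag{9}$$
*Suppose $\rho$ has the Lebesgue property, that is, $\ell(k1_{A_n})\to0$ for all $k>0$ and all events $A_n$ decreasing to a null set. Then $E[Z]=1$ and $s(1)=0$. Similarly, if $\mathcal M$ is uniformly integrable, then $Y\in y\mathcal M$.*

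*Proof.* Write $e(L)=E[ZL]+s(L)$ and $m=1-e(1)$, which is nonnegative by (5). For $f\in L^\infty$ define
$$\psi(f)=\inf\{\ell(L)+a-e(L)+mc:\ L\in\mathcal X_+,\ \ell(L)<\infty,\ c\in\mathbb R,\ L+c\ge f\}.$$
If $L+c\ge0$, the expression in braces equals $\ell(L+c)+a-e(L+c)\ge0$. Hence $0\le\psi(0)\le a$. Moreover, $\psi$ is convex and increasing, with $\psi(f+c)=\psi(f)+mc$. It is therefore finite and Lipschitz, and it has a subgradient $w$ at $0$. This functional satisfies $w\ge0$, $w(1)=m$ and $w\le\psi$.

Let $Z'$ be the density of the countably additive part of $w$. For $L$ as in (5),
$$E[Z'(L\wedge n)]\le\psi(L\wedge n)\le\ell(L)+a-e(L).$$
So $Z+Z'$ satisfies (5), and maximality gives $Z'=0$. Thus $q=s+w$ has the stated properties.

If the $A_n$ carry $q$, then $kq(1)\le\ell(k1_{A_n})+a$. Under the Lebesgue property, letting $n\to\infty$ and then $k\to\infty$ gives $q(1)=0$.

For the last assertion, repeat the proof with $Y$ in place of $Z$, with $y\pi$ on $\{\pi<\infty\}$ in place of $\ell+a$, and with $m=y-E[Y]-s(1)$. Uniform integrability gives $\pi(1_{A_n})\to0$, and so $E[Y]=y$. ∎

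### 4.3 The Singular Term of the Dual Problem

Call a dual solution *regular* if $s=0$, and call $(H,x)$ *regular* if it has such a solution. In particular, this requires $p(H,x)<\infty$. When $s=0$, inequalities (4) and (5) extend to $L^0_+$ by monotone convergence. They then imply, for every claim $H'$,
$$E[H'(Z\wedge Y)]\le p(H',x)+xy+a.\tag{10}$$

To our knowledge it was Gushchin (2015) who saw that attainment needs uniform integrability only of the pointwise minima of the two families of densities. Splittability is a primal condition of this kind, and the main point of the next theorem is its necessity. The use of James' theorem follows Jouini, Schachermayer and Touzi (2006), who applied it to the representation of a single risk measure.

**Theorem 4.8.** *For any claim $G$ the following are equivalent.*

*(a) $G$ is splittable.*

*(b) For every $x>0$, the pair $(H,x)$ is regular for all claims $H$ dominated by a multiple of $G$.*

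*(c) For some $x>0$, the pair $(H,x)$ is regular for all claims $H$ dominated by a multiple of $G$.*

*Under (a), all these pairs satisfy Assumption 4.1.*

*Proof.* (a)⇒(b). The claim $H$ is itself splittable. Split the events $A_n=\{H>n\}$. The inequality
$$2H\le 2H1_{B_n}+\big(2n+2H1_{A_n\setminus B_n}\big),$$
for large $n$, shows that $p(2H,x)<\infty$. By Theorem 4.6 there is a dual solution.

Now split a sequence $A_n$ carrying its singular term. By (4) and (5), for each $k$ and all large $n$,
$$s(H)=s(H1_{B_n})+s(H1_{A_n\setminus B_n})\le y\pi(H1_{B_n})+\frac{\ell(kH1_{A_n\setminus B_n})+a}{k}.$$
Letting $n\to\infty$ and then $k\to\infty$ gives $s(H)=0$. So $s$ can be replaced by $0$.

The implication (b)⇒(c) is trivial.

(c)⇒(a). The function $F(f)=p(f^+G,x)$ on $L^\infty$ is finite, convex and increasing, with $F(0)=0$. Hence the convex set $C=\{F\le1\}$ contains a ball around $0$. It is closed under bounded almost sure convergence by Proposition 3.1, and therefore weak\* closed by the Krein–Šmulian theorem. Its polar
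$$K=\{g\in L^1:E[gf]\le1\text{ for all }f\in C\}$$
is bounded, closed and convex. The bipolar theorem gives
$$\gamma(f):=\inf\{t>0:f\in tC\}=\sup_{g\in K}E[gf].$$

We claim that this supremum is always attained. If $\gamma(f)=0$, take $g=0$. Otherwise we may assume $\gamma(f)=1$. Continuity of $t\mapsto F(tf)$ then gives $F(f)=1$. Take a regular dual solution for $(f^+G,x)$ and put
$$g=G(Z\wedge Y)1_{\{f>0\}}.$$
By (10) with $H'=G$, the variable $g$ is integrable. By (10) with $H'=h^+G$,
$$E[gh]\le1+xy+a=E[gf]\qquad\text{for all }h\in C.$$
So $g/(1+xy+a)$ belongs to $K$ and attains the supremum.

By James (1964), a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. Thus $K$ is weakly compact, and hence uniformly integrable.

Let $P(A_n)\to0$. Then $\gamma(1_{A_n})\to0$, so we can choose $t_n>\gamma(1_{A_n})$ with $t_n\to0$. Since $F(1_{A_n}/t_n)\le1$, there are $X_n,L_n\ge0$ with
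$$G1_{A_n}=t_n(X_n+L_n),\qquad\pi(X_n)\le x,\qquad\ell(L_n)\le1.$$
Put $B_n=A_n\cap\{X_n\ge L_n\}$. Then $\pi(G1_{B_n})\le2t_nx$. As soon as $2kt_n\le1$, convexity gives
$$\ell(kG1_{A_n\setminus B_n})\le\ell(2kt_nL_n)\le2kt_n.$$
Hence $G$ is splittable. ∎

**Example 4.9** (neither side is compact). A uniform variable $U$ on $(0,1)$ is revealed at time $1$. A driftless Black–Scholes stock, independent of $U$, is then traded on $[1,2]$. Here $\pi(X)=\operatorname{ess\,sup}E[X\mid U]$. Let $\ell(L)=E[\operatorname{ess\,sup}(L\mid U)]$.

The events $\{U<1/n\}\cup\{S_2>n\}$ decrease to a null set, yet each has price $1$ and risk $1$. Nevertheless $G=1$ is splittable. Given $A_n$, put $\delta_n=P(A_n)^{1/2}$ and $B_n=A_n\cap\{P(A_n\mid U)\le\delta_n\}$. Then $\pi(1_{B_n})\le\delta_n$, and Markov's inequality gives $\ell(k1_{A_n\setminus B_n})\le k\delta_n$.

**Example 4.10** (the entropic risk measure can require $s\ne0$). Consider one period with $S_0=1$, where $\xi=S_1$ has density proportional to $e^{-t}(1+t)^{-4}$ on $(0,\infty)$. Let $\ell(L)=\log E[e^L]$, $H=2\xi$ and $x=5/4$. Assumption 4.1 holds with $c=9/8$.

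The admissible terminal values from capital $x$ are $x+b(\xi-1)$ with $0\le b\le x$, and the shortfall $L$ has finite risk exactly when $b\ge1$. The convex function $b\mapsto E[e^L]$ has right derivative
$$E\big[e^{\xi-1/4}(1-\xi)1_{\{\xi>1/4\}}\big]>0\tag{11}$$
at $b=1$, because the density proportional to $(1+t)^{-4}$ on $(1/4,\infty)$ has mean $7/8$. So $b=1$ is optimal, with $\varphi H=(\xi+\frac14)\wedge2\xi$ and $L=(\xi-\frac14)^+$.

Suppose a regular dual solution existed. By (5) and (8), $L$ maximizes $E[Z\,\cdot\,]-\ell$. Perturbing $L$ on subsets of $\{L>\varepsilon\}$ gives $Z=e^L/E[e^L]$ on $\{\xi>\frac14\}$, and (6) gives $Y=Z$ there. By (7) and (4),
$$xy=E[Y\varphi H]\le E[Y\xi]+\tfrac14E[Y]\le xy.$$
Hence $Y=0$ on $\{\xi<\frac14\}$ and $E[Y\xi]=y=E[Y]$. This contradicts (11).

Regular claims are nevertheless dense. Kardaras (2015) proves a density result in the same spirit for numéraires of convex sets.

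**Theorem 4.11.** *If $p(H,x)<\infty$ and $0<\varepsilon<1$, there is a claim $H'$ with $(1-\varepsilon)H\le H'\le H$ such that $(H',x)$ is regular.*

*Proof.* As in the last proof, $F(f)=p(f^+H,x)$ is convex and weak\* lower semicontinuous on $L^\infty$. So $F=\Phi^*$ for a proper lower semicontinuous convex function $\Phi$ on $L^1$. By Brøndsted and Rockafellar (1965), the range of $\partial\Phi$ is norm dense in $\operatorname{dom}\Phi^*$. This domain contains the constant $1-\varepsilon/2$. Hence $F$ has a subgradient $g\in L^1$ at some $f$ with $1-\varepsilon\le f\le1$.

Since $F$ is increasing and ignores values on $\{H=0\}$, we have $g\ge0$, and $g=0$ on $\{H=0\}$. Put $H'=fH$ and $D=(g/H)1_{\{H>0\}}$. If $\pi(X)\le x$, the subgradient inequality gives
$$E[DX]+E[DL]\le\ell(L)+E[DH']-p(H',x).$$
This holds first for $X,L\ge0$ bounded by multiples of $H$, and then for all $X,L\geq 0$ by monotone convergence. Define $y$ and $a$ by
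$$xy=\sup\{E[DX]:\pi(X)\le x\},\qquad a=E[DH']-p(H',x)-xy.$$
Then $E[D]\le y<\infty$, and $(D,D,0,y,a)$ is a dual solution for $(H',x)$. ∎

For law-invariant risk measures, the singular term can be eliminated without changing a bounded claim. The mass missing from $Z$ becomes a charge on the largest shortfall, as in the representation of Kusuoka (2001).

**Theorem 4.12.** *Let $P$ be atomless, $\rho$ law-invariant and $H$ bounded. Take $Z,Y,y$ from a maximal dual solution, and put $m=1-E[Z]$ and*
$$\beta=\sup_{L\in L^\infty_+}\{E[ZL]+m\|L\|_\infty-\ell(L)\},$$
$$b(c)=\inf\{y\pi(X)-E[YX]:X\in L^\infty,\ X\ge(H-c)^+\},\qquad c\geq0.$$
*Then*
$$p(H,x)=E[H(Z\wedge Y)]-xy-\beta+\min_{c\ge0}\{mc+b(c)\}.\tag{12}$$
*For $\varphi\in R_0$, put $L=(1-\varphi)H$ and $c=\|L\|_\infty$. Then $\varphi$ is optimal if and only if (6) holds, $c$ attains the minimum in (12), and*
$$E[Y\varphi H]+b(c)=xy,\qquad\ell(L)=E[ZL]+mc-\beta.$$

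*Proof.* Let the events $A_n$ carry the functional $q$ of Lemma 4.7, so that $q(1)=m$. Fix $L\in L^\infty_+$ and $0\le r<\|L\|_\infty$. For large $n$ choose $B_n\subseteq\{L>r\}\setminus A_n$ with $P(B_n)=P(A_n)$. The variable
$$L_n=r1_{A_n}+L1_{(A_n\cup B_n)^c}$$
has the same law as $r1_{B_n}+L1_{(A_n\cup B_n)^c}$, which is at most $L$. So (9) gives $E[ZL_n]+mr\le\ell(L)+a$. Letting $n\to\infty$ and $r\uparrow\|L\|_\infty$ proves $\beta\le a$.

Since $m\ge s(1)$, inequality (4) gives
$$mc+b(c)\ge s(H\wedge c)+s((H-c)^+)=s(H).$$
Let $\mu=\inf_c\{mc+b(c)\}$ and $J'=E[H(Z\wedge Y)]-xy-\beta+\mu$. We have shown that $J'\ge J=p(H,x)$.

For $\varphi\in R_0$, with $X=\varphi H$, $L=H-X$ and $c=\|L\|_\infty$,
$$\begin{aligned}\ell(L)-J'={}&E\big[(Z-Y)^+L+(Y-Z)^+X\big]+\big(mc+b(c)-\mu\big)\\&+\big(xy-E[YX]-b(c)\big)+\big(\ell(L)+\beta-E[ZL]-mc\big).\end{aligned}$$
All four terms are nonnegative, the third because $X\ge(H-c)^+$. Therefore $J'=p(H,x)$, and $\varphi$ is optimal exactly when all four vanish. Since an optimal test exists, $\mu$ is attained. ∎

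### 4.4 The Pricing Density of the Dual Problem

In a regular dual solution we have $Y\in y\mathcal D$. We now ask whether $\mathcal D$ can be replaced by a set of martingale measures. The standard attainability argument rules out the equivalent ones.

**Proposition 4.13.** *Let $H$ be bounded and $\inf_{P^*\in\mathcal P_\sigma}E^{P^*}[H]<x<\pi(H)$. Then $E^{P^*}[\varphi H]<x$ for all $\varphi\in R_0$ and all $P^*\in\mathcal P_\sigma$.*

*Proof.* Suppose equality holds for some $\varphi$ and $P^*$, and let $V$ superhedge $\varphi H$ from $x$. The supermartingale property forces $V_T=\varphi H$ and makes $V$ a $P^*$-martingale. Hence $\|H\|_\infty-V$ is admissible too, and $V$ is a martingale under every $P'\in\mathcal P_\sigma$. So $x=E^{P'}[V_T]\le E^{P'}[H]$ for every $P'$, a contradiction. ∎

**Remark 4.14.** Theorem 4.9 of Rudloff (2007) asserts (6) with $Y=\int(dP^*/dP)\,d\lambda(P^*)$, where $\lambda$ is a finite measure on $\mathcal P_\sigma$ and $E^{P^*}[\varphi H]=x$ for $\lambda$-almost every $P^*$. In the situation of Proposition 4.13 this forces $\lambda=0$. For $\ell=E$, the asserted structure then gives $\varphi H=H$, which exceeds the budget.

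Every incomplete market contains such a claim: take the indicator of an event on which two elements of $\mathcal P_\sigma$ differ. The step of that proof which fails is the assertion that the bounded functions on $\mathcal P_\sigma$ are barrelled in the Mackey topology induced by the countably additive measures.

For the rest of this subsection, **$S$ is continuous**. Under any $Q\sim P$ we can write $S=S_0+M+\int d\langle M\rangle\,\eta$, where $M$ is a continuous local $Q$-martingale and $\eta$ is $M$-integrable. The *minimal martingale density* is $\widehat Z^Q=\mathcal E(-\int\eta\,dM)$, and the minimal martingale measure *exists under $Q$* if $E^Q[\widehat Z^Q_T]=1$ (Schweizer, 1995).

Let $\mathcal V$ be the set of strictly positive value processes starting at $1$. By the superhedging theorem, $Y\in L^0_+$ belongs to $\mathcal D$ if and only if $E[YV_T]\le1$ for all $V\in\mathcal V$. By Itô's formula, $1/\widehat Z^Q=\mathcal E(\int\eta\,dS)$ is the unique $V\in\mathcal V$ for which $1/V$ and $S/V$ are local $Q$-martingales.

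Part (i) of the next lemma is known; compare Larsen and Žitković (2007).

**Lemma 4.15.** *Suppose $P\in\mathcal P_\sigma$. Let $\mathcal N$ be the set of nonnegative local martingales $N$ with $N_0=1$ and $[N,S]=0$.*

*(i) $\mathcal D=\{Y\ge0:Y\le N_T\text{ for some }N\in\mathcal N\}$.*

*Now let $N\in\mathcal N$ be such that $N_T$ is maximal in $\mathcal D$.*

*(ii) For a stopping time $\tau\le T$, let $\mathcal V_\tau$ consist of the $V\in\mathcal V$ that equal $1$ on $[0,\tau]$. Then*
$$N_\tau=\operatorname*{ess\,sup}_{V\in\mathcal V_\tau}E[N_TV_T\mid\mathcal F_\tau].$$

*(iii) There is $V\in\mathcal V$ with $E[N_TV_T]=1$.*

*Proof.* (i) For $N\in\mathcal N$ and $V\in\mathcal V$, the product $NV$ is a nonnegative local martingale. So $N_T\in\mathcal D$.

Conversely, let $Y\in\mathcal D$. By Kramkov and Schachermayer (1999, Proposition 3.1), $Y\le U_T$ for a nonnegative supermartingale $U$ with $U_0=1$ such that $UV$ is a supermartingale for every admissible $V$. Let $U=N-A$ be its Doob–Meyer decomposition. For $k\in\mathbb Z$ and $V=\mathcal E(k(S^i-S^i_0))$, the predictable finite variation part of $UV$ is
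$$\int V\,d\big(k[N,S^i]-A\big).$$
It is decreasing for every $k$, so $[N,S^i]=0$. Since $N\ge U$, this proves (i).

(ii) Denote the essential supremum by $r$. The supermartingale property gives $r\le N_\tau$. For $V\in\mathcal V$ we have $V/V_{\cdot\wedge\tau}\in\mathcal V_\tau$, and $V$ is a $P$-supermartingale. Hence
$$E[(N_T+N_\tau-r)V_T]\le E[rV_\tau+(N_\tau-r)V_\tau]\le1.$$
So $N_T+N_\tau-r\in\mathcal D$, and maximality gives $r=N_\tau$.

(iii) Start with $V^0=1$ and $\tau_0=0$. We construct $V^k\in\mathcal V$ and increasing stopping times $\tau_k\le T$ such that $V^k=V^{k-1}$ on $[0,\tau_{k-1}]$ and
$$E[N_{\tau_k}V^k_{\tau_k}]=1,\qquad P(\tau_k<T)<2^{-k},\qquad E[N_TV^k_T1_{\{\tau_k=T\}}]>1-2^{-k}.$$

The family in (ii) is directed upwards, since strategies can be pasted on $\mathcal F_\tau$-measurable events. By monotone convergence and $E[N_{\tau_{k-1}}V^{k-1}_{\tau_{k-1}}]=1$, we can therefore continue $V^{k-1}$ after $\tau_{k-1}$ to a process $V^k\in\mathcal V$ with $E[N_TV^k_T]>1-2^{-k}$.

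The times $\sigma_j=\inf\{t:N_tV^k_t\ge j\}\wedge T$ localize $M=NV^k$, and almost surely they equal $T$ for large $j$. Put $\tau_k=\tau_{k-1}\vee\sigma_j$. The first required property follows from
$$M_{\tau_k}=M_{\tau_{k-1}}+M_{\sigma_j}-M_{\tau_{k-1}\wedge\sigma_j},$$
and the other two hold for large $j$.

Almost surely $\tau_k=T$ eventually. Setting $V=V^k$ on $[0,\tau_k]$ thus defines $V\in\mathcal V$, and $1\ge E[N_TV_T]>1-2^{-k}$ for all $k$. ∎

**Theorem 4.16.** *For continuous $S$ the following are equivalent.*

*(a) For every $\rho$, every splittable $H$ and every $x>0$, some regular dual solution has $Y\in y\mathcal M$.*

*(b) The minimal martingale measure exists under every $Q\sim P$.*

*(c) Every maximal element of $\mathcal D$ belongs to $\mathcal M$.*

*In this case every maximal regular dual solution has $Y\in y\mathcal M$.*

*Proof.* An equivalent change of $P$ only multiplies all densities by a common factor. So we may assume $P\in\mathcal P_\sigma$.

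(a)⇒(b). Fix $Q\sim P$ and put
$$V=1/\widehat Z^Q,\qquad\kappa=E^Q[\widehat Z^Q_T]\in(0,1],\qquad Z_0=\kappa^{-1}\widehat Z^Q_T\,\frac{dQ}{dP}.$$
Then $Z_0$ is a probability density, $\kappa Z_0\in\mathcal D$, and $E[Z_0V_T]=1/\kappa$. Take $\ell(L)=E[Z_0L]$, $H=2V_T$ and $x=1$. The claim is splittable with $B_n=\emptyset$, and $\varphi=1/2$ is optimal.

Consider a dual solution as in (a). Inequality (5) gives $Z\le Z_0$. Since the optimal shortfall is strictly positive, (8) gives $Z=Z_0$. By (6), $Y=Z$. Hence $y=1$ and $Z_0\in\mathcal M$. Therefore $1/\kappa=E[Z_0V_T]\le1$, and $\kappa=1$.

(b)⇒(c). By Lemma 4.15(i), a maximal element of $\mathcal D$ has the form $N_T$ with $N\in\mathcal N$. As in Theorem 4.6, choose a maximal element $N'_T\ge(N_T+1)/2$, with $N'\in\mathcal N$. Lemma 4.15(iii) gives $V\in\mathcal V$ such that $N'V$ is the density process of some $Q\sim P$.

Both $1/V$ and $S/V$ are local $Q$-martingales, so $\widehat Z^Q=1/V$. By (b),
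$$E[N'_T]=E^Q[1/V_T]=1,$$
and $N'$ is a martingale. Lemma 4.15(ii) and $N_T\le2N'_T$ give $N\le2N'$. Hence $N$ is a martingale, and $N_T\in\mathcal M$.

Finally, (c) implies the last assertion. Together with Theorems 4.6 and 4.8, that assertion implies (a). ∎

These conditions do not require $\mathcal M$ to be weakly compact. They hold if a complete Brownian market is supplemented by finitely many independent untraded variables revealed at fixed dates. Each $N\in\mathcal N$ is then constant between the dates and is therefore a martingale.

There is also a sufficient condition in Rudloff's setting.

**Proposition 4.17.** *Let $S$ be continuous, and suppose $dP/dP^0$ is bounded for some $P^0\in\mathcal P_\sigma$. If $\ell$ is finite on $L^1_+$, every regular pair $(H,x)$ has a regular dual solution with $Y\in y\mathcal M$.*

*Proof.* Take a regular dual solution. If $y=0$, there is nothing to prove. By (5), $E[ZL]<\infty$ for all $L\in L^1_+$, so $Z$ is bounded. After changing the reference measure to $P^0$, we still have $Z\le k$ for a constant $k$.

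Choose $N\in\mathcal N$ with $Y\le yN_T$, and put $\tau=\inf\{t:yN_t\ge k\}\wedge T$. The stopped process belongs to $\mathcal N$ and is dominated by $k/y+N_\tau\in L^1$. So $N_\tau\in\mathcal M$. Since $yN_\tau\ge Z\wedge Y$, replacing $Y$ by $yN_\tau$ does not decrease $J$. ∎

The boundedness condition cannot be omitted. The next example uses the interplay of traded and untraded noise found in Delbaen and Schachermayer (1998).

**Example 4.18.** Under $P^0$, let independent Brownian motions $W,W'$ generate the filtration on $[0,2]$. Put $S=\mathcal E(W)$ and $\Lambda=dP/dP^0=\exp(\theta W_2-\theta^2)$. For $\theta=0$, Proposition 4.17 applies. Let $\theta\ne0$.

Divide $[0,1)$ into consecutive intervals $I_1,I'_1,I_2,I'_2,\dots$. Let $A_k$ be an event determined by the increment of $W$ over $I_k$, with $P^0(A_k)=1-2^{-k}$. Let $A'_k$ be the event that the increment of $W'$ over $I'_k$ is positive. Put
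$$C_k=\bigcap_{j<k}(A_j\cap A'_j),\qquad\Gamma_k=A_k^c\cap\{\Lambda\ge2^{k-1}\},\qquad\frac{dQ}{dP^0}=\kappa\sum_{k\ge1}2^{k-1}1_{C_k\cap\Gamma_k},$$
where $\kappa$ is the normalizing constant. The events $C_k\cap\Gamma_k$ are disjoint, so $dQ/dP\le\kappa$. Thus $\ell=E^Q$ is continuous on $L^1$.

The variable $\prod_{j<n}\big(1+(2\cdot1_{A'_j}-1)1_{C_j\cap A_j}\big)$ is the $P^0$-density of a martingale measure. It equals $2^{k-1}$ on $C_k\cap A_k^c$ for $k\le n$. Hence $E^Q[X]\le\kappa\pi(X)$ for all $X\ge0$.

Take $H=1$ and $x=P^0(\Gamma_1)/2$. The test $\varphi=\frac12 1_{\Gamma_1}$ is replicable at the price $x$ and has $E^Q[\varphi]=\kappa x$, so it is optimal. Since $\varphi<1$, conditions (5), (8) and (6) force $Y\ge Z=dQ/dP$ in every regular dual solution.

Suppose $Y=y\,dP^*/dP$ for a local martingale measure $P^*\ll P$. By Lévy's theorem, $W$ is a Brownian motion under $P^*$ in the given filtration. So the conditional probability $\gamma_k>0$ of $\Gamma_k$, given the information at the start of $I_k$, is the same under $P^*$ and $P^0$. Therefore
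$$yP^*(C_k)=yE^{P^*}\!\left[\frac{1_{C_k\cap\Gamma_k}}{\gamma_k}\right]\ge E^Q\!\left[\frac{1_{C_k\cap\Gamma_k}}{\gamma_k}\right]=\kappa2^{k-1}P^0(C_k)=\kappa\prod_{j<k}(1-2^{-j}).$$
The right side is bounded away from zero, whereas the $C_k$ decrease to a null set. This is a contradiction.

### 4.5 The Optimal Test

We can now state the main theorem.

**Theorem 4.19.** *Let $S$ be a semimartingale with $\mathcal P_\sigma\ne\emptyset$, let $\rho$ be any normalized convex risk measure with the Fatou property, and let $(H,x)$ satisfy Assumption 4.1. Then an optimal test and a maximal dual solution $(Z,Y,s,y,a)$ exist, and the following hold.*

1. *A test $\varphi\in R_0$ is optimal if and only if*
$$\varphi=\begin{cases}1&\text{on }\{HZ>HY\},\\0&\text{on }\{HZ<HY\},\end{cases}$$
*and the budget equation (7) and the risk equation (8) hold. Superhedging $\varphi H$ from $x$ then solves (1).*

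2. *If $\rho$ has the Lebesgue property, then $Z$ is a probability density and $s(f)=s(f1_{\{H>n\}})$ for all $f$ and $n$. If $\mathcal M$ is uniformly integrable, then $Y\in y\mathcal M$.*

3. *If $H$ is splittable, one can take $s=0$. Conversely, if $(H',x)$ is regular for every claim $H'$ dominated by a multiple of $H$, then $H$ is splittable.*

4. *If $s=0$, each optimal test forms with $Z$ a saddle point of $(\varphi,Z')\mapsto E[Z'(1-\varphi)H]-\ell^*(Z')$. Here $\ell^*(Z')=\sup_{L\in L^\infty_+}\{E[Z'L]-\ell(L)\}$, and $Z'$ ranges over the elements of $L^1_+$ at which $\ell^*$ is finite.*

5. *Let $S$ be continuous and $s=0$. If the minimal martingale measure exists under every $Q\sim P$, then $Y=y\,dP^*/dP$ for a local martingale measure $P^*\ll P$. In every other continuous market there are a risk measure, a splittable claim and a budget for which no regular dual solution has this form.*

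*Proof.* Existence and part 1 follow from Proposition 3.1, Lemma 4.5 and Theorem 4.6. Part 2 is Lemma 4.7. Part 3 follows from Theorems 4.8 and 4.6, and part 5 from Theorem 4.16.

For part 4, let $\widetilde\varphi$ be optimal and $\varphi\in R_0$. Monotone convergence, (4) and $\ell^*(Z)\le a$ give
$$E[Z'(1-\widetilde\varphi)H]-\ell^*(Z')\le p(H,x)=E[H(Z\wedge Y)]-xy-a\le E[Z(1-\varphi)H]-\ell^*(Z).$$
This is the saddle point property. ∎

**Remark 4.20.** Under Rudloff's assumptions we can take $s=0$, and $Z$ is a bounded probability density. The correct form of her theorem therefore replaces the mixture of equivalent martingale measures by a maximal element of $y\mathcal D$. By Example 4.18, passing to the $L^1$-closure of the martingale densities is not enough.

**Remark 4.21.** Let the events $A_n$ carry $s$. Applying (4) and (5) to an optimal test for $H1_{A_n}$ gives
$$E[H(Z\wedge Y)]\ge p(H,x)-p(H1_{A_n},x).$$
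So $H(Z\wedge Y)$ can vanish only if arbitrarily unlikely parts of the claim already carry its entire minimal risk.

The optimal strategy thus covers the claim fully where the risk density $Z$ exceeds the pricing density $Y$, and the modified claim vanishes where $Z$ is smaller. On $\{Z=Y\}$ the test is characterized implicitly, by feasibility together with (7) and (8).
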